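# Task Identification and the Bayes Gap in In-Context Learning: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakayama and Suzuki split the risk of in-context learning into a Bayes Gap and a Posterior Variance, and state one main theorem for each term. The Posterior Variance theorem, which they single out as their key finding, follows from two pointwise inequalities. We prove it at full strength, with a smaller constant and without any concentration theorem. The Bayes Gap theorem is false as stated. On a two-task example, every uniform-attention Transformer has a Bayes Gap bounded away from zero. On a second family of examples, no pretraining algorithm attains the claimed rate. We give an elementary proof of a corrected bound under the original assumptions on the data. In it, the decoder knows the context length and its parameters enter the estimation error.

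## 1. Introduction

A pretrained language model can often solve a new task from a few examples placed in its prompt (Brown et al., 2020). A common explanation of this ability, called in-context learning (ICL), is that pretraining teaches the model to compute a posterior mean (Xie et al., 2022). Making the explanation quantitative requires two estimates: how well pretraining learns the posterior mean, and how well the posterior mean predicts.

Wakayama and Suzuki (2026), cited below as WS, address both for mixtures of regression families. They start from the identity

$$\text{ICL risk}=\text{Bayes Gap}+\text{Posterior Variance}.$$

WS Theorem 3.3 bounds the Posterior Variance by the minimax risk of the true family plus an exponentially small remainder. WS Theorem 3.2 concerns a uniform-attention Transformer with $m$ features, trained on $N$ prompts of length $p\ge2$. For an $\alpha$-Hölder Bayes predictor and examples of dimension $d$, it asserts

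$$\mathbb E R_{\rm BG}(M_{\hat\theta})\lesssim m^{-2\alpha/d}+\Big(\frac m{pN}+\frac1N\Big)\operatorname{polylog}(pN).\tag{1}$$

Optimizing $m$ would give the rate $(pN)^{-2\alpha/(d+2\alpha)}+N^{-1}$, up to logarithms.

This paper revisits the two theorems and makes three contributions.

1. **Prove the Posterior Variance theorem in two steps (Theorem 3.3).** The original proof uses a variance decomposition, a separate minimax lemma, a Bernstein inequality for supermartingales, and a union bound. Ours takes the expectations of two pointwise inequalities. It keeps the exponents and lowers the constant from $5$ to $4$.

2. **Disprove the Bayes Gap bound (Theorem 3.1).** We do not prove (1), because it is false. Mean pooling forgets the context length, which can leave an error that never vanishes. Changing the architecture does not save the rate: for fixed $p$, every algorithm has worst-case Bayes Gap at least of order $N^{-2\alpha/p}$.

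3. **Prove a corrected Bayes Gap bound (Theorem 3.2).** With one decoder per context length and $W$ decoder parameters in total,
$$\mathbb E R_{\rm BG}(M_{\hat\theta})\lesssim m^{-2\alpha/d}+\frac{W}{pN}\log(pN),\qquad W\asymp p\,m^{p+1}.$$
This is weaker than (1), as it must be. The proof uses no sequential complexity, chaining, optimal transport, or mollification.

Section 2 fixes the model. Section 3 states the results, first for the Bayes Gap and then for the Posterior Variance. Section 4 lists what remains open. All proofs are in the Appendix.

**Related Work**

*(A) Posterior concentration in ICL.* Ma et al. (2025) derive adaptive rates from posterior contraction theory. Azizian and Hasan (2025) study task selection through Rényi divergences. The closest argument to our proof of Theorem 3.3 is that of WS, the only other proof of that theorem we know. We keep their likelihood-ratio factorization and their threshold. The exponential-moment step is the method of Chernoff (1952).

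*(B) Mean pooling and context length.* It is well known that a mean aggregator cannot distinguish a multiset from a duplicated copy of it (Xu et al., 2019; Levin et al., 2025). Cannella et al. (2026) connect the analogous property of softmax attention to fractional posteriors. Theorem 3.1(a) applies this observation to (1).

*(C) Pretraining bounds.* Kim et al. (2024) and Ching et al. (2026) control pretraining error by covering numbers. Liu et al. (2026) obtain rates governed by a dimension of the task distribution. Our upper bound uses classical tools: an exponential-moment oracle inequality (Barron, 1991), partitioning estimates (Györfi et al., 2002), companded quantization (Bennett, 1948), and separate counting of shared and private parameters (Baxter, 2000). Encoding the context as a histogram is taken from WS. The last step of our lower bound is the usual no-free-lunch argument (Shalev-Shwartz and Ben-David, 2014, Chapter 5).

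## 2. Problem Setup

### 2.1 Mixtures of Regression Tasks

**Definition 2.1 (Prompt-generating process).** Draw a family $I\in\{1,\dots,T\}$ with $\Pr(I=i)=\alpha_i>0$. Then draw $f:\mathbb R^{d-1}\to\mathbb R$ from a prior on the class $F_I$, and set
$$y_t=f(x_t)+\varepsilon_t,\qquad t\ge1.$$
The inputs $x_t$ are i.i.d. The noises $\varepsilon_t$ are i.i.d. and centered, with $\mathbb Ee^{s\varepsilon_t}\le e^{\sigma^2s^2/2}$ for all real $s$. The inputs, the noises and $(I,f)$ are mutually independent.

Here $d\ge2$ is the dimension that WS call $d_{\rm eff}$. We write $u_t=(x_t,y_t)$ for an example, $D^k=(u_1,\dots,u_k)$ for a context, and $P^k=(D^k,c)$ for a prompt with query $c=x_{k+1}$.

### 2.2 Transformer Architectures

For a fixed $\tau\in(0,1]$ and $s\in\mathbb R^m$, let
$$\operatorname{Renorm}_\tau(s)=\frac{s_++(\tau/m)\mathbf 1}{\|s_+\|_1+\tau},$$
where $s_+$ is the coordinatewise positive part. Let $\operatorname{clip}$ be the projection onto $[-B_M,B_M]$.

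**Definition 2.2 (Uniform-attention Transformer of WS).** This is a predictor
$$M_\theta(P^k)=\operatorname{clip}\,h\Big(\frac1k\sum_{i=1}^k\operatorname{Renorm}_\tau(g(u_i)),\ c\Big),\tag{2}$$
where the encoder $g:\mathbb R^d\to\mathbb R^m$ and the decoder $h$ are ReLU networks.

WS also bound the size of $g$ and the products of spectral norms of both networks. Our counterexamples hold whatever these bounds are. Our upper bound concerns the following variant.

**Definition 2.3 (Length-aware variant).** A ReLU network has *size* $V$ if it has at most three affine layers, hidden widths at most $V$, and at most $V$ nonzero weights and biases, each of magnitude at most $\max\{B_M,2pm^2\}$. Fix integers $m\le W_0\le\min_{1\le k\le p}W_k$. An element of $\Theta'$ consists of an encoder $g$ of size $W_0$ and decoders $h_1,\dots,h_p$ of sizes $W_1,\dots,W_p$. It predicts by (2), with $h_k$ in place of $h$. Put $W=W_1+\dots+W_p$.

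### 2.3 Risk, Training, and Assumptions

The Bayes predictor is $M_{\rm Bayes}(P^k)=\mathbb E[f(c)\mid P^k]$. Conditional expectation is an orthogonal projection, so
$$\frac1p\sum_{k=1}^p\mathbb E\big(f(c)-M(P^k)\big)^2=\underbrace{\frac1p\sum_{k=1}^p\mathbb E\big(M(P^k)-M_{\rm Bayes}(P^k)\big)^2}_{\text{Bayes Gap }R_{\rm BG}(M)}+\underbrace{\frac1p\sum_{k=1}^p\mathbb E\operatorname{Var}(f(c)\mid P^k)}_{\text{Posterior Variance}}.$$

Pretraining observes $N$ independent copies of $(u_1,\dots,u_{p+1})$. The empirical risk minimizer (ERM) $\hat\theta$ is any measurable minimizer of
$$\frac1{pN}\sum_{j=1}^N\sum_{k=1}^p\big(y_{j,k+1}-M_\theta(P_j^k)\big)^2.$$

The assumptions on the data are those of WS.

**Assumption 2.4 (Bounded tasks).** Every task satisfies $|f|\le B_f$ on the support of the inputs.

**Assumption 2.5 (Bounded inputs).** Almost surely, $\|x_t\|_2\le B_X$.

**Assumption 2.6 (Hölder condition).** For some $\alpha\in(0,1]$ and $L>0$, any two prompts of the same length $k\le p$ satisfy
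$$|M_{\rm Bayes}(P)-M_{\rm Bayes}(P')|\le L\,\mathsf d_k(P,P'),\qquad \mathsf d_k(P,P')=\frac1k\sum_{i=1}^k\|(u_i,c)-(u_i',c')\|_2^\alpha.$$

Constants hidden by $\lesssim$ and $O(\cdot)$ depend only on $d,\alpha,L,B_f,B_X,B_M,\sigma,\tau$.

## 3. Risk Analysis

### 3.1 Bayes Gap: Two Obstructions and a Corrected Bound

We first ask whether these assumptions can imply (1).

**Theorem 3.1 (Bayes Gap lower bounds).** Fix $d\ge2$, $p\ge2$ and $\alpha\in(0,1]$. Let $\mathfrak P$ be the set of prompt-generating processes that satisfy Assumptions 2.4–2.6 with $B_f=1$, $B_X=p$, $\sigma=3$ and $L=2p$.

**(a)** There is one process in $\mathfrak P$ under which every predictor of the form (2), with any $m$ and any weights, satisfies
$$R_{\rm BG}(M_\theta)\ge\frac{2}{255\,p}.$$

**(b)** For every $N$ and every rule that maps $N$ pretraining prompts to a predictor $\widehat M$, there is a process in $\mathfrak P$ under which
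$$\mathbb ER_{\rm BG}(\widehat M)\ge\frac{p!}{32\,p\,(p+1)^{p+1}}\;N^{-2\alpha/p}.$$

*Proof Idea:* In (a), seeing the same example twice changes the posterior but not the pooled feature. In (b), the value of a task at one input encodes an arbitrary function of its values at $p$ other inputs. Pretraining must then learn a function of $p$ variables.

Each part contradicts (1). For fixed $p$ and the optimized $m$, the right side of (1) tends to zero as $N\to\infty$. Part (a) rules this out, even if the hidden constant may depend on the whole process. Part (b) rules out the optimized rate, uniformly over $\mathfrak P$, for every architecture and algorithm once $p>d+2\alpha$. For example, when $d=2$, $\alpha=1$ and $p=5$, the claimed rate is $N^{-1/2}$ and the lower bound is $N^{-2/5}$.

The two parts correspond to two steps of the original proof.

- WS Lemma G.3 builds a decoder for one fixed $k$. The theorem needs the same decoder to work for all $k\le p$.
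- Step 4 in the proof of WS Lemma G.4 bounds the expected uniform deviation of an empirical mean by a constant times $N^{-1/2}$ times the $L^2$ norm of an envelope. No such general bound holds. For indicators of finite sets under a continuous law, the envelope and the deviation both equal $1$ for every $N$.

Giving the decoder the context length and counting its parameters leads to a valid bound.

**Theorem 3.2 (Corrected Bayes Gap upper bound).** Suppose Assumptions 2.4–2.6 hold, $B_M\ge B_f$, and $m,p\ge2$. In Definition 2.3 take $W_0=10dm$ and $W_k=10dk\,m^{k+1}$, so that $W\le20dp\,m^{p+1}$. Every ERM over $\Theta'$ satisfies
$$\mathbb ER_{\rm BG}(M_{\hat\theta})\lesssim\underbrace{m^{-2\alpha/d}}_{\text{approximation}}+\underbrace{\frac W{pN}\log(pN)}_{\text{estimation}}.$$
For fixed $p$, the choice $m\asymp N^{d/((p+1)d+2\alpha)}$ gives the rate $N^{-2\alpha/((p+1)d+2\alpha)}\log(pN)$.

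*Proof Idea:* At a fixed length $k$, the $N$ training pairs are i.i.d. and involve only $g$ and $h_k$. One exponential moment controls them, and we then average over $k$. Dependence within a prompt plays no role. For approximation, we condition $M_{\rm Bayes}$ on the grid cells that contain the examples and the query. The result is a finite table, which a ReLU network can store.

The power of $m$ has to grow linearly with $p$. A bound $m^{-2\alpha/d}+m^s/N$, even with logarithmic factors, would give the exponent $2\alpha/(sd+2\alpha)$. Theorem 3.1(b) then forces $s\ge(p-2\alpha)/d$.

### 3.2 Posterior Variance: Identifying the Task Family

We next ask how much the Bayes predictor loses by not knowing the true family $i^\star$. Write $\mathbb E_\star=\mathbb E[\,\cdot\mid I=i^\star]$. Let $p_i$ be the predictive density under family $i$ with respect to a common reference measure, and define
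$$Z_{j,t}=\log\frac{p_j(y_t\mid x_t,D^{t-1})}{p_{i^\star}(y_t\mid x_t,D^{t-1})},\qquad R_k^\star=\inf_M\sup_{f\in F_{i^\star}}\mathbb E\big[(f(c)-M(P^k))^2\mid f\big].$$

**Theorem 3.3 (Posterior Variance and the minimax risk of the true family).** Suppose Assumption 2.4 holds. Suppose that for each $j\ne i^\star$ there are $D_j,b_j>0$ and $\nu_j\ge0$ such that
$$\mathbb E_\star\big[e^{\lambda(Z_{j,t}+D_j)}\mid D^{t-1}\big]\le e^{\lambda^2\nu_j^2/2}\qquad(t\ge1,\ 0\le\lambda\le1/b_j).\tag{3}$$
Put $C_j=\dfrac{D_j^2}{8(\nu_j^2+b_jD_j/2)}$. Then, for every $k\ge1$,
$$\mathbb E_\star\operatorname{Var}(f(c)\mid P^k)\le R_k^\star+4B_f^2\sum_{j\ne i^\star}\Big(\frac{\alpha_j}{\alpha_{i^\star}}e^{-kD_j/2}+e^{-kC_j}\Big).$$
In particular, with $D_{\min}=\min_{j\ne i^\star}D_j$ and $C=\min_{j\ne i^\star}C_j$, the remainder is at most
$$4B_f^2\Big(\frac{1-\alpha_{i^\star}}{\alpha_{i^\star}}e^{-kD_{\min}/2}+(T-1)e^{-kC}\Big).$$

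*Proof Idea:* A variance is at most the mean squared distance to any point. Taking that point to be the output of an arbitrary predictor produces the minimax risk directly. What remains is the posterior weight of each wrong family, which is at most $1$ and at most its posterior odds against $i^\star$.

The variance here is taken under the full mixture posterior. WS Theorem 3.3 has the last display with $5$ in place of $4$. It assumes (3), the same inequality for negative $\lambda$, and a drift condition. Theorem 3.3 therefore contains it.

**Scope of the results.** Theorems 3.1(b) and 3.3 involve no architecture. Theorem 3.1(a) covers the whole class of WS, and Theorem 3.2 covers the modified class $\Theta'$. The risk identity and the distribution-shift theorem of WS (their Proposition 3.1 and Theorem 3.4) do not rely on (1), so the counterexamples do not affect them.

## 4. Conclusion

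The inference-time theorem of WS holds as stated and needs only Bayes' rule and one exponential moment. Their pretraining theorem does not hold. Under the Hölder condition alone, the best worst-case exponent of $N$ at fixed $p$ lies between $2\alpha/((p+1)d+2\alpha)$ and $2\alpha/p$. Permutation invariance therefore does not remove the curse of dimensionality in the context length.

**Limitations and Future Work.** These two exponents do not match. Our counterexamples use discrete inputs and noise, which the hypotheses of WS allow. They leave open the best rate under further assumptions, such as Gaussian noise or a low-dimensional prior. The class $\Theta'$ also replaces spectral-norm bounds by entrywise bounds, and we have not shown that this change is necessary.

# Appendix

## A. Technical Lemmas

These two lemmas are needed only for Theorem 3.2. Both are proved in Appendix C.

**Lemma A.1 (Oracle inequality).** Suppose Assumptions 2.4 and 2.5 hold, $B_M\ge B_f$, and $p\ge2$. For any sizes allowed by Definition 2.3,
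$$\mathbb ER_{\rm BG}(M_{\hat\theta})\le4\inf_{\theta\in\Theta'}R_{\rm BG}(M_\theta)+O\Big(\frac W{pN}\log(pN)\Big).$$

**Lemma A.2 (Approximation).** In the setting of Theorem 3.2, some $\theta\in\Theta'$ has $R_{\rm BG}(M_\theta)\lesssim m^{-2\alpha/d}$.

## B. Proofs of the Main Results

### Proof of Theorem 3.1

In both constructions, the length-$k$ prompts of positive probability form a finite set $\mathcal S_k$. It suffices to check Assumption 2.6 on $\mathcal S_k$. Indeed, $\mathsf d_k$ is a metric, so the formula of McShane (1934),
$$P\mapsto\min_{P'\in\mathcal S_k}\{M_{\rm Bayes}(P')+L\,\mathsf d_k(P,P')\},$$
then gives a version of the Bayes predictor that satisfies the assumption everywhere.

**Part (a).** Let every input be $0$. Let $f\equiv1$ or $f\equiv-1$ with equal probability. Let the noise take the values $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$. Distinct prompts in $\mathcal S_k$ have $\mathsf d_k\ge1/p$, and $|M_{\rm Bayes}|\le1$. Hence $L=2p$ is valid.

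Consider the following two contexts.

| Responses | Joint probability with $f\equiv1$ | Joint probability with $f\equiv-1$ | Total | $M_{\rm Bayes}$ |
|---|---|---|---|---|
| $(1)$ | $1/4$ | $1/8$ | $3/8$ | $1/3$ |
| $(1,1)$ | $1/8$ | $1/32$ | $5/32$ | $3/5$ |

They have the same pooled feature and the same query, so (2) gives them the same output $z$. Therefore
$$p\,R_{\rm BG}(M_\theta)\ge\frac38\Big(z-\frac13\Big)^2+\frac5{32}\Big(z-\frac35\Big)^2\ge\frac{\frac38\cdot\frac5{32}}{\frac38+\frac5{32}}\Big(\frac35-\frac13\Big)^2=\frac2{255}.$$

**Part (b), Step 1 (construction).** Let $n=\lceil(2N)^{1/p}\rceil$, and fix a table $\omega:\{1,\dots,n\}^p\to\{\pm1\}$. The inputs are uniform on the points $0,1,\dots,p$ of the first coordinate axis. The noise is uniform on $\{\pm3\}$. To draw a task, take $a\in\{1,\dots,n\}^p$ and $s\in\{\pm1\}^p$ uniformly and independently, and set
$$f(i)=\frac{s_ia_i}n\quad(1\le i\le p),\qquad f(0)=n^{-\alpha}\omega(a).$$

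Since $|f|\le1$, the sign of $y_t$ reveals $\varepsilon_t$, and hence $f(x_t)$. The posterior is the prior conditioned on these revealed values. There are three cases.

1. If $c$ occurs among the context inputs, then $M_{\rm Bayes}$ is the revealed value $f(c)$.
2. If $c\ge1$ does not occur, then $M_{\rm Bayes}=0$. This is because $s_c$ is independent of $a$ and the revealed values taken together.
3. If $c=0$ does not occur, then $|M_{\rm Bayes}|\le n^{-\alpha}$.

**Step 2 (Hölder condition).** Take distinct $P,P'\in\mathcal S_k$, and put $\delta=\max_i\|(u_i,c)-(u_i',c')\|_2$. Since $\delta^\alpha\le p\,\mathsf d_k(P,P')$, it suffices to show that the two Bayes predictions differ by at most $2\delta^\alpha$.

This is clear if $\delta\ge1$. If $\delta<1$, the prompts have the same inputs and query. They also have the same noises, since opposite noises separate two responses by at least $4$. Both prompts thus fall under the same case.

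In case 1 the difference is at most $\delta\le\delta^\alpha$. In case 2 it is zero. In case 3 all responses are multiples of $1/n$, so $\delta\ge1/n$ and the difference is at most $2n^{-\alpha}\le2\delta^\alpha$. The process therefore belongs to $\mathfrak P$ for every $\omega$.

**Step 3 (an unseen table entry).** Draw the entries of $\omega$ as independent fair signs. Let $\mathcal E$ be the event that

- the inputs $x_1,\dots,x_p$ of the test prompt are a permutation of $1,\dots,p$, and $x_{p+1}=0$;
- the vector $a$ of the test task differs from that of every pretraining task.

These two conditions are independent, so
$$\Pr(\mathcal E)\ge\frac{p!}{(p+1)^{p+1}}\Big(1-\frac N{n^p}\Big)\ge\frac{p!}{2(p+1)^{p+1}}.$$

On $\mathcal E$, the test prompt reveals $a$, so $M_{\rm Bayes}(P^p)=n^{-\alpha}\omega(a)$. Neither this prompt nor the pretraining data involves the entry $\omega(a)$. Conditionally on all other randomness, $\widehat M(P^p)$ is therefore fixed while $\omega(a)$ is a fair sign. The conditional mean squared difference is at least $n^{-2\alpha}$.

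Keeping only the term $k=p$ of the Bayes Gap gives
$$\mathbb E_\omega\,\mathbb ER_{\rm BG}(\widehat M)\ge\frac{\Pr(\mathcal E)}{p}\,n^{-2\alpha}.$$
Some $\omega$ attains at least this average. Finally, $n\le4N^{1/p}$ gives $n^{-2\alpha}\ge N^{-2\alpha/p}/16$. ∎

### Proof of Theorem 3.2

Insert Lemma A.2 into Lemma A.1. For the last assertion, use $W/(pN)\le20d\,m^{p+1}/N$ and balance this against $m^{-2\alpha/d}$. ∎

### Proof of Theorem 3.3

Write $\pi_j=\Pr(I=j\mid P^k)$.

**Step 1 (comparison with any predictor).** Let $M$ be a predictor with $|M|\le B_f$. Its loss $\ell=(f(c)-M(P^k))^2$ lies in $[0,4B_f^2]$, so
$$\operatorname{Var}(f(c)\mid P^k)\le\mathbb E[\ell\mid P^k]\le\mathbb E_\star[\ell\mid P^k]+4B_f^2\sum_{j\ne i^\star}\pi_j.$$
Apply $\mathbb E_\star$, bound $\mathbb E_\star\ell$ by $\sup_{f\in F_{i^\star}}\mathbb E[\ell\mid f]$, and take the infimum over $M$. The restriction $|M|\le B_f$ costs nothing, because projecting onto $[-B_f,B_f]$ never increases the loss. Thus
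$$\mathbb E_\star\operatorname{Var}(f(c)\mid P^k)\le R_k^\star+4B_f^2\sum_{j\ne i^\star}\mathbb E_\star\pi_j.\tag{4}$$

**Step 2 (weight of a wrong family).** Fix $j\ne i^\star$ and put $S=\sum_{t\le k}Z_{j,t}$. The inputs have the same law under every family, so Bayes' rule gives $\pi_j/\pi_{i^\star}=(\alpha_j/\alpha_{i^\star})e^S$. For every $\lambda>0$,
$$\pi_j\le\min\Big\{\frac{\alpha_j}{\alpha_{i^\star}}e^S,\,1\Big\}\le\frac{\alpha_j}{\alpha_{i^\star}}e^{-kD_j/2}+e^{\lambda(S+kD_j/2)}.\tag{5}$$
The first summand suffices when $S\le-kD_j/2$, and the second exceeds $1$ otherwise.

Choose $\lambda=D_j/(2\nu_j^2+b_jD_j)$. Then $\lambda\le1/b_j$ and $\lambda\nu_j^2\le D_j/2$. Applying (3) successively at $t=k,\dots,1$ gives
$$\mathbb E_\star e^{\lambda(S+kD_j/2)}\le e^{k(\lambda^2\nu_j^2-\lambda D_j)/2}\le e^{-k\lambda D_j/4}=e^{-kC_j}.$$
Take expectations in (5) and substitute into (4). ∎

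## C. Proofs of the Technical Lemmas

Write $B=B_M$. Every predictor in $\Theta'$ differs from $M_{\rm Bayes}$ by at most $2B$, so its Bayes Gap is at most $4B^2$.

### Proof of Lemma A.1

We may assume $W\le pN$, since otherwise the claim is trivial. Fix $k$, and put
$$\Delta=M_\theta(P^k)-M_{\rm Bayes}(P^k),\qquad\xi=y_{k+1}-M_{\rm Bayes}(P^k).$$
The excess loss is $(y_{k+1}-M_\theta(P^k))^2-\xi^2=\Delta^2-2\xi\Delta$. Let $G_k(\theta)=\mathbb E\Delta^2$ be its mean, and let $\widehat G_k(\theta)$ be its average over the $N$ pretraining prompts.

**Step 1 (one exponential moment).** Hoeffding's lemma (1963) states that a centered variable with values in an interval of length $2B$ has moment generating function at most $e^{B^2s^2/2}$. Given $P^k$, the variable $\xi$ is the sum of such a variable and independent noise. Hence $\mathbb E[e^{s\xi}\mid P^k]\le e^{vs^2/2}$, where $v=B^2+\sigma^2$.

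Take $\lambda=1/(4v)$, so that $\lambda\Delta^2\le1$. Then
$$\mathbb Ee^{-\lambda(\Delta^2-2\xi\Delta)}\le\mathbb Ee^{-\lambda\Delta^2/2}\le1-\frac{\lambda G_k(\theta)}4\le e^{-\lambda G_k(\theta)/4}.$$
Independence of the prompts gives $\mathbb E\exp\{\lambda N(G_k/4-\widehat G_k)\}\le1$. For any $K$ fixed parameter values, bounding a maximum by a sum and applying Jensen's inequality yields
$$\mathbb E\max_\theta\Big(\frac{G_k(\theta)}4-\widehat G_k(\theta)\Big)\le\frac{4v\log K}N.\tag{6}$$

**Step 2 (rounding).** Round every parameter toward zero to a multiple of $\eta$. This preserves $\Theta'$. All widths and weights are at most $(pN)^{O(1)}$. ReLU and clipping are $1$-Lipschitz, and $\operatorname{Renorm}_\tau$ is simplex-valued and $(2/\tau)$-Lipschitz in $\ell_1$. Replacing the at most six affine layers one at a time therefore changes $M_\theta(P^k)$ by at most
$$\eta\,(pN)^\kappa\,(1+\|P^k\|_1)$$
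for some constant $\kappa$, uniformly in $\theta$.

Take $\eta=(pN)^{-\kappa-1}$. Since $\mathbb E\|P^k\|_1^2\lesssim p^2$, the displayed bound has $L^2$ norm $O(1/N)$. As functions of the prediction, the loss is $2(|y_{k+1}|+B)$-Lipschitz and $\Delta^2$ is $4B$-Lipschitz. By Cauchy–Schwarz, rounding changes $\mathbb E\sup_\theta(G_k/4-\widehat G_k)$ by $O(1/N)$.

At length $k$, only $g$ and $h_k$ matter. Together they have at most $2W_k$ nonzero parameters, each with $(pN)^{O(1)}$ possible positions and rounded values. So (6) applies with $\log K\lesssim W_k\log(pN)$, and
$$\mathbb E\sup_{\theta\in\Theta'}\Big(\frac{G_k(\theta)}4-\widehat G_k(\theta)\Big)\lesssim\frac{W_k\log(pN)}N.\tag{7}$$

**Step 3 (averaging over lengths).** Evaluate (7) at $\hat\theta$ and average over $k$:
$$\frac14\mathbb ER_{\rm BG}(M_{\hat\theta})\le\mathbb E\Big[\frac1p\sum_{k=1}^p\widehat G_k(\hat\theta)\Big]+O\Big(\frac{W\log(pN)}{pN}\Big).$$
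The ERM minimizes the expression in brackets. Its expectation is therefore at most $R_{\rm BG}(M_\theta)$ for every fixed $\theta$. ∎

### Proof of Lemma A.2

Let $n=\lfloor m^{1/d}\rfloor$ and $\gamma=1/(2pn^4)$. We may assume $n\ge2$, since otherwise $m<2^d$ and the claim is trivial.

**Step 1 (a grid).** For $\zeta\in[0,\frac12]$, cut the real line into $n$ intervals at the points
$$\tan\Big(\frac{\pi(i+\zeta)}n-\frac\pi2\Big),\qquad i=1,\dots,n-1.$$
All cuts lie in $[-n,n]$. By the mean value theorem, two points $t,t'$ of the same interval satisfy
$$|t-t'|\le\frac{2\pi}n\,(1+t^2+t'^2).\tag{8}$$
Products of these intervals give at most $m$ example cells and at most $m$ query cells.

Call $P^p$ *good* if each of its coordinates is farther than $\gamma$ from every cut. For uniformly random $\zeta$, a given cut is within $\gamma$ of a given number with probability at most $2n\gamma$, because $\arctan$ is $1$-Lipschitz. There are fewer than $n$ cuts and at most $2pd$ coordinates. Hence we can fix $\zeta$ so that
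$$\Pr(P^p\text{ is not good})\le4pdn^2\gamma=2d/n^2.$$

**Step 2 (a table).** Let $\mu_k$ be the conditional expectation of $f(c)$ given the cells of $u_1,\dots,u_k$ and $c$. By exchangeability, it is a function $\mu_k(H,Q)$ of the vector $H\in\mathbb N^m$ of cell counts and the query cell $Q$. Set it to zero on pairs of probability zero. Then $|\mu_k|\le B_f$.

By the tower property, $\mu_k$ is also the conditional expectation of $M_{\rm Bayes}(P^k)$ given the cells. Let $P'$ be a conditionally independent copy of $P^k$ given the cells. Then
$$\mathbb E\big(M_{\rm Bayes}(P^k)-\mu_k\big)^2=\frac12\mathbb E\big(M_{\rm Bayes}(P^k)-M_{\rm Bayes}(P')\big)^2\le\frac{L^2}{2k}\sum_{i=1}^k\Big(\mathbb E\|(u_i,c)-(u_i',c')\|_2^2\Big)^\alpha\lesssim n^{-2\alpha}.$$
The first inequality uses Assumption 2.6 and Jensen's inequality. The second uses (8) and the bounded fourth moments of the coordinates.

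**Step 3 (storing the table).** For a closed axis-parallel box $R$, possibly unbounded, put
$$\chi_R(w)=\big(1-\gamma^{-1}\operatorname{dist}_{\ell_1}(w,R)\big)_+.$$
This function equals $1$ on $R$ and $0$ at distance at least $\gamma$ from $R$. If $R$ is defined by $r$ inequalities, the distance is a sum of $r$ terms of the form $(a-w_i)_+$ or $(w_i-b)_+$. So $\chi_R$ uses two ReLU layers and at most $3r+1$ nonzero parameters.

Choose the encoder so that $(g_j)_+=\chi_{R_j}$, where $R_j$ is the closure of the $j$th example cell. Set any unused coordinates of $g$ to zero. This takes at most $(6d+1)m\le W_0$ parameters. On a good prompt, the pooled feature at length $k$ is
$$z_H=\frac{H/k+(\tau/m)\mathbf 1}{1+\tau}.$$

For each count vector $H$ with sum $k$ and each query cell $Q$, define
$$R_{H,Q}=\big\{(z,c):\ z_j\ge(z_H)_j\text{ whenever }H_j>0,\ \ c\in\overline Q\big\},\qquad h_k=\sum_{H,Q}\mu_k(H,Q)\,\chi_{R_{H,Q}}.$$
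If $H'\ne H$ also has sum $k$, then $H'_j\le H_j-1$ for some $j$. So $z_{H'}$ violates an inequality of $R_{H,Q}$ by at least $1/(2k)\ge\gamma$. Likewise, the query of a good prompt is farther than $\gamma$ from every query cell but its own. Hence $M_\theta(P^k)=\mu_k$ on good prompts, for every $k\le p$.

The decoder $h_k$ has at most $m^{k+1}$ terms. Each uses at most $3(k+2d)+2\le10dk$ parameters. All parameters have magnitude at most $\max\{B_f,n,1/\gamma\}\le\max\{B,2pm^2\}$, since $d\ge2$. Thus $\theta\in\Theta'$, and
$$R_{\rm BG}(M_\theta)\le\max_{k\le p}\mathbb E\big(M_{\rm Bayes}(P^k)-\mu_k\big)^2+4B^2\cdot\frac{2d}{n^2}\lesssim m^{-2\alpha/d}.\qquad∎$$
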